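# Publishing Shortest Paths and Distances under Local Weight Differential Privacy

Claude

*Autonomous unpublished manuscript*

## Abstract

We study shortest paths under local weight differential privacy, where the topology of an $n$-node undirected graph is public and each node randomizes the weights of its own edges. A trusted curator can publish one distance with error $O(1/\varepsilon)$. We prove that without a curator the error is $\Omega(n/(\varepsilon\log n))$, for any number of rounds and even on planar graphs of degree three. Detecting a negative cycle requires a gap of the same order. Nevertheless, linear error can be beaten on every graph: one round of discrete Laplace reports determines all distances to within $o(n/\varepsilon)$.

For pairs joined by a shortest path of at most $h$ edges, we determine the optimal error up to constants. It is $\Theta(h\log(2n/h)/\varepsilon)$, for paths when $4\le h\le n$ and for distances when $3\le h\le n/\ln^6n$. In particular, the optimal error for publishing shortest paths is $\Theta(n/\varepsilon)$. This also closes the logarithmic gap left by Sealfon in the central model.

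## 1 Introduction

Differential privacy [2] limits what a published statistic reveals about one person. Its local form [3] gives this protection without a trusted server, because the data are randomized before they are collected.

For road and communication networks, Sealfon [4] proposed a model with public topology and private edge weights. He showed that adding Laplace noise to every weight gives shortest paths and distances with error $O(n\log n/\varepsilon)$, and that paths require error $\Omega(n)$ for fixed $\varepsilon$. He asked whether all distances can be published with sublinear error. With a trusted curator the answer is yes [5, 6]. See [7, 8] for a lower bound and for later algorithms.

Pfisterer, Hillebrand and Suppakitpaisarn [1] introduced the local version of this model. They counted below-threshold triangles and put this forward as a first step toward negative-cycle detection and shortest paths. We take up those two problems.

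Sealfon's algorithm is already local, so error $O(n\log n/\varepsilon)$ is available. A reduction from summation, as in [1], gives a lower bound of only $\Omega(\sqrt n/\varepsilon)$ for the length of a path. For subgraph counts, debiasing and a second round bring polynomial improvements [1, 10], and one could hope for the same here.

### 1.1 Our contributions

We show that sublinear error is possible for distances, but a polynomial improvement is not. The table omits a factor $1/\varepsilon$. The parameter $h$ bounds the number of edges on a shortest path.

| Task | Earlier techniques | This paper |
|---|---|---|
| Paths, $4\le h\le n$ | $O(h\log n)$; $\Omega(n)$ for $h=n$ | $\Theta(h\log(2n/h))$ |
| Distances, $3\le h\le n/\ln^6n$ | $O(h\log n)$; $\Omega(\sqrt h)$ | $\Theta(h\log(n/h))$ |
| All distances | $O(n\log n)$; $\Omega(\sqrt n)$ | $O(n/(\log^*n)^{1/5})$; $\Omega(n/\log n)$ |
| Gap for negative cycles | $O(n\log n)$; $\Omega(\sqrt n)$ | $\Omega(n/\log n)$ |

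**We show in Section 3 that uncertain weights leave few choices for a long shortest path.** Suppose each weight is at least 1 and is known up to a constant. Then a fixed set of $O(n)$ edges contains all but $n/100$ edges of every possible shortest path, however dense the graph is. The proof starts from a greedy cover by a few paths, as used for fixed graphs in [7, 11]. The new difficulty is that shortest paths for different weights can cross many times and in different orders.

**We prove in Section 4 that input perturbation is optimal for paths.** The algorithm is Sealfon's with a smaller shift, and our contribution is the analysis. Imola, Pagh and Retschmeier [9] present the bound $O((h/\varepsilon)\log(m/h))$ for solutions consisting of $h$ of the $m$ edges. They show that it is tight for spanning trees and perfect matchings. On dense graphs with $h=\Theta(n)$ that bound is still $n\log n/\varepsilon$. For shortest paths we remove the logarithm.

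**We publish all distances with sublinear error in Section 5.** No private algorithm can publish paths this accurately. The server approximates long distances by sums of many small local statistics, and then debiases those statistics. We use the estimator of [13], which [1] applies to triangles, in the multivariate form of [14]. The choice of scale resembles the pigeonhole step in the strong regularity lemma [12].

**We prove lower bounds for arbitrarily interactive algorithms in Section 6.** These embed hard statistical problems in graphs. The tools are known: simulation from randomized response [15], hardness of parity [3], moment matching [16, 17], and Markov's inequality for polynomials as used in [18].

## 2 Preliminaries

### 2.1 Problem definition

Let $G=(V,E)$ be a public, connected, simple undirected graph with $n$ nodes. The weights $w\in\mathbb Z_{\ge0}^E$ are private and unbounded. Negative weights occur only when we discuss negative cycles. Node $v$ holds the vector $w^v$ of its incident weights.

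For a walk $P$, let $|P|$ be its number of edges and $w(P)$ its weight. Distances are denoted by $d_w$. We write $a_+=\max\{a,0\}$. Sums and maxima of a vector and a scalar are taken coordinatewise.

**Definition 1 (Errors).** Let $1\le h\le n$. A pair $s,t$ is *$h$-hop* if some $w$-shortest $s$–$t$ path has at most $h$ edges. The *distance error* of estimates $\hat d$ and the *path error* of paths $\hat P_{st}$ are
$$\mathbb E\max_{s,t}|\hat d(s,t)-d_w(s,t)|\qquad\text{and}\qquad\mathbb E\max_{s,t}\big(w(\hat P_{st})-d_w(s,t)\big),$$
where the maxima range over $h$-hop pairs. For $h=n$ this includes all pairs.

### 2.2 Local weight differential privacy

Throughout, $0<\varepsilon\le1$ and all hidden constants are absolute.

**Definition 2 (Local weight differential privacy [1]).** A randomized query to node $v$ has budget $\varepsilon'$ if changing $w^v$ by one in $\ell_1$ changes the probability of any set of answers by a factor of at most $e^{\varepsilon'}$. An algorithm is *$\varepsilon$-LWDP* if it accesses $w$ only through such queries and the budgets spent at each node sum to at most $\varepsilon$. Queries may be adaptive, and they use independent coins.

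**Definition 3 (Discrete Laplace query).** Let $p=e^{-\varepsilon}$. The node adds independent noise to each incident weight, taking the value $i\in\mathbb Z$ with probability $\frac{1-p}{1+p}p^{|i|}$. This query has budget $\varepsilon$.

Both of our algorithms issue this query once to each node, so both are $\varepsilon$-LWDP and use one round. The server receives two independent reports for each edge, one from each endpoint. For a parameter $k\ge1$, it sets $\theta=k\varepsilon$ and applies the map $a\mapsto1+\theta a$ to all reports. The rescaled weights and the two rescaled report vectors are
$$x=1+\theta w,\qquad y=x+Z,\qquad y'=x+Z'.$$
All noise coordinates are independent and satisfy $\Pr[|Z_e|>a]\le2e^{-a/k}$.

## 3 Shortest paths under uncertain weights

**Definition 4 (Boxes and geodesics).** A *box of width $L\ge1$* is a set $\mathcal B=\prod_e[\ell_e,u_e]$ with $1\le\ell_e\le u_e\le\ell_e+L$. A *geodesic* is a path that is shortest between its ends for some vector in $\mathcal B$, called its *witness*.

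Subpaths of geodesics are geodesics. If $Q$ is a geodesic and $P$ is a walk with the same ends, comparison through a witness of $Q$ gives
$$u(Q)\le\ell(P)+L(|P|+|Q|).\tag{1}$$

**Definition 5 (Ears).** Let $R=(r_0,r_1,\dots)$ be a geodesic. An *ear* of $R$ is a geodesic $X$ with ends $r_i,r_j$, where $i<j$. Its *span* is $[i,j]$. We write $R[X]$ for the subpath of $R$ from $r_i$ to $r_j$. The *size* of $X$ is $\sigma(X)=|X|+|R[X]|$.

The *$R$-ears of a geodesic $P$* are the subpaths of $P$ between consecutive visits to $R$. In particular, an edge shared with $R$ is an ear.

By (1), every ear satisfies
$$|z(X)-z(R[X])|\le L\sigma(X)\qquad\text{for all }z\in\mathcal B.\tag{2}$$

**Lemma 1 (Properties of ears).** Let $P$ and $R$ be geodesics.

- (a) The $R$-ears of $P$ have total size at most $4Ln$.
- (b) For each node $v$, the spans of all ears of $R$ that contain $v$ and have size at most $b$ lie in one interval of length $3Lb$.
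- (c) If two $R$-ears $X,X'$ of $P$ have intersecting spans, the smallest subpath of $P$ containing both has at most $4L\max\{\sigma(X),\sigma(X')\}$ edges.

**Lemma 2 (Sparse covers).** Let $0<\gamma\le1$.

- (a) There are at most $1/\gamma$ geodesics, called *references*, such that every geodesic has fewer than $\gamma n$ nodes outside their union.
- (b) There is a set of at most $13L^2n/\gamma^3$ edges that contains all but at most $3\gamma n$ edges of every geodesic.

The lemmas of this section and the next are proved in Appendix A.

## 4 Algorithm for publishing shortest paths

Define $\rho(k,h)=100k\ln(2kn/h)$.

> **Algorithm 1: Shifted input perturbation**
>
> **Node $v$:** answer the discrete Laplace query.
>
> **Server:** set $k=1$, $\rho=\rho(1,h)$ and $\hat x=\max\{1,y+\rho\}$. For each pair $s,t$, return an $\hat x$-shortest path and the estimate $d_{\hat x}(s,t)/\varepsilon$.

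For $h=n$ the shift is constant, so a constant fraction of the edges can have noise larger than the shift. The next lemma shows that a shortest path cannot collect much of this excess, even when it is chosen after the noise is drawn.

**Lemma 3 (Excess noise).** Let $\rho=\rho(k,h)$ and fix any vector $z\ge1$. For each edge, let $z'_e\ge1$ be a function of $Z_e$ with $|z'_e-z_e|\le|Z_e|$. Define
$$\xi(z')=\max_P\sum_{e\in P}(|Z_e|-\rho)_+,$$
where $P$ ranges over the $z'$-shortest paths between all pairs. Then $\mathbb E\,\xi(z')\le5h$.

**Theorem 1 (Precision of Algorithm 1).** On every graph and for every $1\le h\le n$, Algorithm 1 has path error and distance error $O(h\log(2n/h)/\varepsilon)$. It runs in polynomial time.

*Proof.* Lemma 3 applies to $z'=z=x$, and also to $z'=\hat x$ with $z=x+\rho$. Each edge satisfies
$$x_e-(|Z_e|-\rho)_+\le\hat x_e\le x_e+2\rho+(|Z_e|-\rho)_+.$$
Fix an $h$-hop pair and an $x$-shortest path $P$ joining it. Since $\varepsilon d_w+|P|\le x(P)\le\varepsilon d_w+h$, we have $|P|\le h$. The returned path $\hat P$ therefore satisfies
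$$\varepsilon d_w\le\varepsilon w(\hat P)\le d_{\hat x}+\xi(\hat x),\qquad d_{\hat x}\le\hat x(P)\le\varepsilon d_w+(2\rho+1)h+\xi(x).$$
Both errors are thus at most $((2\rho+1)h+\xi(x)+\xi(\hat x))/\varepsilon$, simultaneously for all $h$-hop pairs. Taking expectations proves the bound. The server performs one all-pairs shortest-path computation. ∎

## 5 Algorithm for publishing distances with sublinear error

> **Algorithm 2: Debiased shortcuts**
>
> **Node $v$:** answer the discrete Laplace query.
>
> **Server:**
> 1. Construct a box from $y$ (Section 5.1).
> 2. Choose shortcuts using only the box (Section 5.2).
> 3. Estimate the shortcut weights from $y'$, obtaining a graph $\hat H$ (Section 5.3).
> 4. Return $d_{\hat H}(s,t)/\theta$ for all $s,t$.

The lemmas of this section are proved in Appendix B.

### 5.1 Constructing the box

Let $\rho=\rho(k,n)$ and $L=\lceil2\rho\rceil$. The box $\mathcal B$ has $\ell=\max\{1,y-\rho\}$ and $u=\max\{1,y+\rho\}$. For $z\in\mathbb R^E$, let $\bar z$ be obtained by clipping each coordinate to its interval.

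We have $|\bar x_e-x_e|\le(|Z_e|-\rho)_+$. Lemma 3 with $h=n$ therefore gives
$$\mathbb E\max_{s,t}|d_{\bar x}(s,t)-d_x(s,t)|\le\mathbb E[\xi(x)+\xi(\bar x)]\le10n.\tag{3}$$

### 5.2 Choosing shortcuts

Take at most $L$ references from Lemma 2(a) with $\gamma=1/L$. We use $T=4L^4$ *levels*. Set $b_0=L$. At level $\tau\in\{0,\dots,T-1\}$, write $b=b_\tau$ and define
$$B=L^4b,\quad A=L^2Bb,\quad M=LA(5L^2)^{A^2},\quad N=M^2,\quad b_{\tau+1}=L^4NBb.$$

Fix a reference $R$ and a level.

- A *block* is an interval $[jB,(j+1)B]\subseteq[0,|R|]$ with $j$ an integer.
- A *superblock* is an interval $[iNB,(i+1)NB]\subseteq[0,|R|]$ with $i$ an integer. It consists of $N$ blocks.
- The *tube* of a block is the union of all ears of $R$ of size at most $b$ whose span lies in the block.
- A block is *crowded* if its tube has more than $A$ nodes.

Let $E_j$ be the edge set of the tube of block $j$, or the empty set if the block is crowded.

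**Definition 6 (Shortcut graph).** For $z\in\mathbb R^E$, let $D_j(z)$ be the distance in $G$ from $r_{jB}$ to $r_{(j+1)B}$, with weights $\bar z$ on $E_j$ and weights $u$ elsewhere.

Each superblock gives a *shortcut*. This is a new edge between the two end nodes of the superblock, with weight $S(z)=\sum_jD_j(z)$ summed over its blocks. The graph $H(z)$ consists of $G$ with weights $u$, together with the shortcuts of all references and levels.

Using $u$ alone can cause error of order $Ln$. The shortcuts remove the factor $L$.

**Lemma 4 (Precision of the shortcut graph).** Suppose $n\ge b_T$. For all $z\in\mathcal B$ and all $s,t$,
$$d_z(s,t)\le d_{H(z)}(s,t)\le d_z(s,t)+120n.$$

### 5.3 Estimating shortcut weights

Let $\kappa=p/(1-p)^2$ and $g=\lceil1/\theta\rceil$. For a function $f$ on $\mathbb R^E$, define
$$\Delta_ef(z)=f(z+\theta\mathbf 1_e)-2f(z)+f(z-\theta\mathbf 1_e),\qquad\mathsf A_ef(z)=\frac1g\sum_{i=0}^{g-1}f(z+i\theta\mathbf 1_e).$$
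The operator $1-\kappa\Delta_e$ is the debiasing operator of [13, 14]. The averaging $\mathsf A_e$ keeps the variance bounded as $\varepsilon\to0$. Set
$$\hat D_j=\Big(\prod_{e\in E_j}(1-\kappa\Delta_e)\mathsf A_e^2\Big)D_j\,(y'),\qquad\hat S=\Big(\sum_j\hat D_j\Big)_+.$$
The graph $\hat H$ is the shortcut graph with shortcut weights $\hat S$.

**Lemma 5 (Precision of the estimator).** Conditional on $y$, each shortcut has a number $S^\circ\in[S(x),S(x+2)]$ such that $\sum\mathbb E|\hat S-S^\circ|\le n$. The sum is over all shortcuts.

### 5.4 Analysis of the algorithm

**Theorem 2 (Precision of Algorithm 2).** On every graph, all distances can be published by a one-round $\varepsilon$-LWDP algorithm with distance error
$$O\!\left(\frac{n}{\varepsilon(\log^*n)^{1/5}}\right).$$

*Proof.* Suppose $n\ge b_T$, and let $H^\circ$ have shortcut weights $S^\circ$. Clipping gives $H(x)=H(\bar x)$, $H(x+2)=H(\overline{x+2})$ and $\overline{x+2}\le\bar x+2$. Hence Lemma 4 implies
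$$d_{\bar x}\le d_{H^\circ}\le d_{\bar x}+122n.$$
A simple path uses each shortcut at most once, so $|d_{\hat H}-d_{H^\circ}|\le\sum|\hat S-S^\circ|$ for every pair. Also $|d_x-\theta d_w|\le n$. By (3) and Lemma 5, the distance error is at most $134n/(k\varepsilon)$.

Since $b_\tau\ge L$, we have $b_{\tau+1}\le\exp(b_\tau^{O(1)})$. Thus $\log^*b_T=O(T)=O(k^4\log^4(2k))$. The choice $k=(\log^*n)^{1/5}$ satisfies $n\ge b_T$ once $n$ exceeds an absolute constant. Below that constant, use Theorem 1. ∎

## 6 Lower bounds

The following bounds allow any number of rounds and concern one fixed pair $s,t$. In each statement, $c>0$ is an absolute constant and $n$ is sufficiently large. The proofs are in Appendix C.

**Theorem 3 (Distances and negative cycles).** There is an $n$-node planar graph of maximum degree three on which no $\varepsilon$-LWDP algorithm distinguishes, with success probability $2/3$, between
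$$d_w(s,t)=0\qquad\text{and}\qquad d_w(s,t)\ge\frac{cn}{\varepsilon\log n}.$$
After adding one edge of public negative weight, no such algorithm distinguishes having no negative cycle from having a cycle of weight at most $-cn/(\varepsilon\log n)$.

One of the two distances is zero, so a constant multiplicative stretch does not help. The bound for cycles is optimal up to $O(\log^2n)$: add $O(\log n/\varepsilon)$ to every report and search for a negative cycle. A curator needs a gap of only $O(1/\varepsilon)$, because the minimum cycle weight has sensitivity one.

**Theorem 4 (Optimality of Algorithm 1).** In each case below there is an $n$-node planar graph on which every $\varepsilon$-LWDP algorithm has the stated error for some weights.

- (a) If $3\le h\le n/\ln^6n$, the distance error is at least $ch\log(n/h)/\varepsilon$.
- (b) If $4\le h\le n$, the path error is at least $ch\log(2n/h)/\varepsilon$. This also holds with a trusted curator.

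Part (b) is a routine extension of Sealfon's lower bound, included to show that Theorem 1 is tight.

## 7 Conclusion

Removing the curator costs only a constant factor in the worst-case error of shortest paths. For a single distance it costs a factor of nearly $n$, although the optimal error is strictly sublinear.

We have not determined how large the saving over linear error is. It lies between $(\log^*n)^{1/5}$ and $\log n$. Algorithm 2 is an existence result: it finds its references by exhaustive search, and it improves on Algorithm 1 only for enormous $n$. Our upper bounds assume undirected graphs. Whether negative cycles can be detected with gap $o(n/\varepsilon)$ remains open.

## A Shortest paths under uncertain weights

### A.1 Ears and sparse covers

*Proof of Lemma 1.* **(a)** Let $z$ be a witness of $R$. Let $P'$ be the part of $P$ between its first and last nodes on $R$, and let $R'$ be the subpath of $R$ with the same ends. Each $R[X]$ is $z$-shortest and $P'$ is a geodesic, so (1) gives
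$$\sum_Xz(R[X])\le z(P')\le z(R')+2Ln.$$
The paths $R[X]$ concatenate to a walk on $R$ that uses every edge of $R'$. Each further step weighs at least 1, so there are at most $2Ln$ further steps. The total size is at most $|P'|+|R'|+2Ln\le4Ln$.

**(b)** Let $X,X'$ be two such ears, with spans $[i,j]$ and $[i',j']$ where $j\le i'$. Let $z$ be a witness of $R$. Exchanging the two ears at $v$ and applying (2) gives
$$d_z(r_i,r_{i'})+d_z(r_j,r_{j'})\le z(X)+z(X')\le d_z(r_i,r_j)+d_z(r_{i'},r_{j'})+2Lb.$$
The left side equals $d_z(r_i,r_j)+2d_z(r_j,r_{i'})+d_z(r_{i'},r_{j'})$. Hence $i'-j\le d_z(r_j,r_{i'})\le Lb$. Any two spans are therefore within distance $Lb$, and each has length at most $b$. They all fit in an interval of length $(L+2)b\le3Lb$.

**(c)** The case $X=X'$ is immediate. Otherwise, write the subpath as $X,Y,X'$ in order, and let $i$ lie in both spans. Its two ends are joined through $r_i$ by a part of $R[X]$ followed by a part of $R[X']$. For a witness $z$ of $P$, this gives
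$$z(X)+z(Y)+z(X')\le z(R[X])+z(R[X']).$$
By (2), $|Y|\le z(Y)\le L(\sigma(X)+\sigma(X'))$. Adding $|X|+|X'|$ proves the claim. ∎

*Proof of Lemma 2.* **(a)** While some geodesic has at least $\gamma n$ uncovered nodes, add it as a reference. This happens at most $1/\gamma$ times.

**(b)** If $\gamma^2n<1$, take all edges. Otherwise let $b=4L/\gamma^2$. For each reference $R$, take every edge $\{r_i,v\}$ that begins, at $r_i$, some ear of size at most $b$. For fixed $R$ and $v$, Lemma 1(b) leaves at most $3Lb+1$ choices of $i$. We have taken at most $13L^2n/\gamma^3$ edges.

Orient a geodesic $P$. Each of its edges that was not taken is of one of three kinds.

- It starts outside all references. There are fewer than $\gamma n$ such edges.
- It begins an $R$-ear of $P$ of size greater than $b$, for some reference $R$. By Lemma 1(a), there are at most $(1/\gamma)\cdot4Ln/b=\gamma n$ such edges.
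- It starts at the last node of $P$ on some reference. There are at most $1/\gamma\le\gamma n$ such edges. ∎

### A.2 Excess noise

*Proof of Lemma 3.* We reveal the noise in stages, starting with the largest values. Set
$$J=\lceil\log_2n\rceil,\qquad\rho_j=2^j\rho,\qquad\gamma_j=\frac h{2^jn\rho_j},\qquad F_J=E.$$
For $j=J,\dots,0$, let $K_j=\{e\in F_j:|Z_e|\le\rho_j\}$.

If $j\ge1$, define $F_{j-1}$ as follows. Let $\mathcal B_j$ be the box with interval $[\max\{1,z_e-\rho_j\},z_e+\rho_j]$ for $e\in K_j$, and the single point $z'_e$ for every other edge. It has width $2\rho_j$ and contains $z'$. Apply Lemma 2(b) to $\mathcal B_j$ with parameter $\gamma_j$, choosing the edge set by a fixed rule. Let $F_{j-1}$ be the intersection of that set with $K_j$.

We obtain a chain $F_J\supseteq K_J\supseteq F_{J-1}\supseteq\dots\supseteq F_0\supseteq K_0$. A $z'$-shortest path is a geodesic of every $\mathcal B_j$. It therefore has at most $3\gamma_jn$ edges in $K_j\setminus F_{j-1}$, each with noise at most $\rho_j$. Edges of $K_0$ have no excess. Since $\sum_{j\ge1}3\gamma_jn\rho_j\le3h$,
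$$\xi(z')\le3h+\sum_{j=0}^J\ \sum_{e\in F_j}|Z_e|\,\mathbf 1\{|Z_e|>\rho_j\}.\tag{4}$$

For $j<J$, Lemma 2(b) gives
$$|F_j|\le52\cdot256^{j+1}\rho^5(n/h)^4h.$$
This also holds for $j=J$, because $|E|\le2^Jn$.

For $j<J$, condition on $K_{j+1}$ and on all noise outside $K_{j+1}$. This determines $F_j$. Moving the remaining coordinates within $[-\rho_{j+1},\rho_{j+1}]$ changes none of $K_i,\mathcal B_i,F_{i-1}$ for $i\ge j+1$, by downward induction on $i$. Thus each remaining $Z_e$ has its original law conditioned on $|Z_e|\le\rho_{j+1}$, an event of probability at least $1/2$.

For $a\ge k$, the tail bound gives
$$\mathbb E\big[|Z_e|\mathbf 1\{|Z_e|>a\}\big]\le2(a+k)e^{-a/k}\le4ae^{-a/k}.$$
Conditioning at most doubles this. Put $\lambda=2kn/h\ge2$. Then $\rho\le100\lambda^2$ and $e^{-\rho_j/k}=\lambda^{-100\cdot2^j}$. The expectation of the $j$-th inner sum in (4) is at most
$$52\cdot256^{j+1}\rho^5\lambda^4h\cdot8\rho_j\lambda^{-100\cdot2^j}\le2^{57+9j}\lambda^{16-100\cdot2^j}h\le2^{-j}h.$$
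Summing over $j$ gives $\mathbb E\,\xi(z')\le5h$. ∎

## B Analysis of the shortcuts

Fix a reference and a level. Since $3Lb<B$, Lemma 1(b) shows that the tubes of non-consecutive blocks have no common node. Every node is therefore in at most two tubes, and at most $2n/A$ blocks are crowded.

### B.1 Precision of the shortcut graph

*Proof of Lemma 4.* Each edge of $H(z)$ weighs at least the $z$-distance between its ends. This proves the first inequality. For the second, let $P$ be a $z$-shortest path from $s$ to $t$.

**Choosing a level.** By Lemma 1(a), the $R$-ears of $P$, over all references $R$, have total size at most $4L^2n$. For some level $\tau$, those with size in $(b_\tau,b_{\tau+1}]$ have total size at most $4L^2n/T=n/L^2$. We use only this level. Call these ears *medium*, those of size at most $b=b_\tau$ *small*, and the others *large*.

**Dividing $P$ into segments.** For each reference $R$ that meets $P$, take the part of $P$ between its first and last nodes on $R$. Delete the edges and inner nodes of the large $R$-ears. The remaining subpaths, which may be single nodes, are the *$R$-runs*. The number $\nu$ of runs over all references satisfies
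$$\nu\le\frac{4L^2n}{b_{\tau+1}}+L\le\frac{5L^2n}{b_{\tau+1}},\qquad\text{so}\qquad NBb\nu\le\frac{5n}{L^2}.\tag{5}$$

Walk along $P$ from $s$. If the current node lies on a reference $R$ and is not the last node of its $R$-run, follow that run to its end, and call the traversed subpath a *segment*. Otherwise advance by a single edge.

There are at most $\nu$ segments. Each single edge starts outside all references or at the end of a run, so there are at most $n/L+\nu$ of them. Using the weights $u$ on the single edges costs at most $L(n/L+\nu)\le2n$.

**Routing one segment.** A segment $Q$ is a concatenation of small and medium ears of one reference $R$. Reversing it if necessary, assume it runs from $r_\alpha$ to $r_\beta$ with $\alpha<\beta$.

Call a block *covered* if it belongs to a superblock contained in $[\alpha,\beta]$. Let $\Gamma$ consist of $\alpha$, $\beta$ and the ends of all covered blocks. The points of $\Gamma$ divide $[\alpha,\beta]$ into covered blocks and at most two *leftover* intervals, of total length less than $2NB$.

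Let $\mu_Q$ be the total size of the medium ears of $Q$, and put $m_Q=\mu_Q+b|\Gamma|$. Any set of at most $|\Gamma|$ ears of $Q$ has total size at most $m_Q$.

For $i\in\Gamma$, let $X_i$ be the first ear of $Q$ whose span contains $i$. For $i>\alpha$, this ear starts below $i$ and moves upward. Replace each $X_i$ with $i\in\Gamma\setminus\{\alpha,\beta\}$ by $R[X_i]$. The resulting walk $Q'$ visits the nodes $r_i$, $i\in\Gamma$, in increasing order. Here we use the start of $Q'$ for $\alpha$, its end for $\beta$, and the visit within $R[X_i]$ for every other $i$. By (2),
$$z(Q')\le z(Q)+Lm_Q.$$

Cut $Q'$ at these visits into one piece for each interval. Call a step of $Q'$ *good* if it is in the piece of a covered block $j$ and uses an edge of $E_j$. Call all other steps *bad*.

The value $D_j(z)$ is at most the $z$-weight of its piece plus $L$ for each bad step in it. Leftover pieces can be traversed with weights $u$. Therefore
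$$d_{H(z)}(r_\alpha,r_\beta)\le z(Q)+Lm_Q+L\cdot\#\{\text{bad steps}\}.\tag{6}$$

**Counting bad steps.** For $i\in\Gamma$, let $Q_i$ be the subpath of $Q$ from $X_i$ through the last ear whose span contains $i$. Charge $Q_i$ to the larger of its first and last ears, say $Y$. By Lemma 1(c), $|Q_i|\le4L\sigma(Y)$. All subpaths charged to $Y$ contain $Y$, so their union has at most $8L\sigma(Y)$ edges. Hence $\bigcup_iQ_i$ has at most $8Lm_Q$ edges.

Now let $X$ be an ear of $Q$ outside every $Q_i$. Let $i\in\Gamma$ be largest such that $X_i$ precedes $X$. This index exists because $X_\alpha$ is the first ear. It is not $\beta$, because $Q_\beta$ extends to the end of $Q$. Let $i'$ be the next point of $\Gamma$.

No ear from $X$ onward has $i$ in its span, and $Q$ ends above $i$. No ear up to and including $X$ has $i'$ in its span, and $Q$ starts below $i'$. So the span of $X$ lies strictly inside $[i,i']$, and $X$ belongs to the piece of that interval. If $X$ is small and $[i,i']$ is an uncrowded covered block, every step of $X$ is good.

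Let $\lambda_Q$ count the ears of $Q$ whose spans lie strictly inside a crowded block or a leftover interval. The bad steps then number at most:

- $m_Q$ on the replacement paths $R[X_i]$;
- $8Lm_Q$ in $\bigcup_iQ_i$;
- $m_Q$ on medium ears;
- $b\lambda_Q$ on the remaining small ears.

By (6),
$$d_{H(z)}(r_\alpha,r_\beta)\le z(Q)+11L^2m_Q+Lb\lambda_Q.\tag{7}$$

**Summing over segments.** We have $|\Gamma|\le3+(\beta-\alpha)/B$. The differences $\beta-\alpha$ sum to at most the total size of all ears, which is at most $4L^2n$. By (5) and $B=L^4b$,
$$\sum_Qm_Q\le\frac n{L^2}+3b\nu+\frac{4n}{L^2}\le\frac{10n}{L^2}.$$
In the original orientation of $P$, each node of $R$ starts at most one $R$-ear. Thus an index interval of length $a$ strictly contains the spans of at most $a$ of these ears. Using (5) and $A=L^2Bb$,
$$Lb\sum_Q\lambda_Q\le Lb\Big(L\cdot\frac{2n}A\cdot B+2NB\nu\Big)\le2n+\frac{10n}L.$$
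Adding (7) over all segments and including the single edges gives an excess of at most $110n+2n+10n/L+2n\le120n$. ∎

### B.2 Precision of the estimator

*Proof of Lemma 5.* Conditioning on $y$ fixes all functions $D_j$ and does not affect $y'$.

Let $\pi(i)=\frac{1-p}{1+p}p^{|i|}$. Direct calculation gives
$$\pi(i)-\kappa\big(\pi(i+1)-2\pi(i)+\pi(i-1)\big)=\mathbf 1\{i=0\}.$$
Summation by parts in each coordinate of $E_j$ shows that $\hat D_j$ has mean
$$D_j^\circ=\Big(\prod_{e\in E_j}\mathsf A_e^2\Big)D_j\,(x).$$
The function $D_j$ is nondecreasing and $(g-1)\theta<1$, so $D_j(x)\le D_j^\circ\le D_j(x+2)$. Set $S^\circ=\sum_jD_j^\circ$.

By telescoping, $\Delta_e\mathsf A_e^2$ is $g^{-2}$ times a shifted second difference with step $g\theta$. Also $\kappa=1/(4\sinh^2(\varepsilon/2))\le\varepsilon^{-2}$. Hence the operator $(1-\kappa\Delta_e)\mathsf A_e^2$ increases the supremum norm by a factor of at most
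$$1+4\kappa/g^2\le1+4k^2\le5L^2.$$
It also fixes constant functions.

A simple path has at most $A$ edges in $E_j$, so the values of $D_j$ lie in an interval of length $LA$. Since $|E_j|\le A^2$, applying the operators to $D_j-D_j^\circ$ gives
$$|\hat D_j-D_j^\circ|\le LA(5L^2)^{A^2}=M.$$

Within a superblock, the estimators with even $j$ depend on disjoint edge sets and are independent. The same holds for odd $j$. Taking the positive part can only move the sum closer to $S^\circ\ge0$. Therefore $\mathbb E|\hat S-S^\circ|\le2M\sqrt N=2N$.

A level has at most $Ln/(NB)$ shortcuts, so its total expected error is at most $2Ln/B=2n/(L^3b_\tau)$. These terms sum to at most $n$. ∎

## C Lower bounds

Graphs below that have fewer than $n$ nodes are padded with a pendant path of weight zero. In Theorem 3 we attach it to a nonterminal node of degree two.

### C.1 Removing interaction

The following lemma is the observation of [15], adapted to weights shared by two nodes.

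**Lemma 6.** Let the weights be determined by bits $a_1,\dots,a_m$. Suppose each $w^v$ depends on at most one bit, and flipping one bit changes $w$ by at most $\delta>0$ in $\ell_1$. Let $\Lambda\ge e^{2\varepsilon\delta}$, and obtain $a'$ by flipping each bit independently with probability $1/(\Lambda+1)$. Then the transcript of any $\varepsilon$-LWDP algorithm can be simulated exactly from $a'$.

*Proof.* We write probabilities. For continuous messages, use densities with respect to the law of the transcript at $a=0$.

The probability of a transcript $\pi$ is the product of the conditional probabilities of its messages. Grouping the factors by bit gives
$$\Pr[\pi\mid a]=c(\pi)\prod_if_i(\pi,a_i).$$
Flipping a bit changes the vectors $w^v$ by at most $2\delta$ in total. So $f_i(\pi,0)$ and $f_i(\pi,1)$ are within a factor $\Lambda$ of each other, and
$$f_i'(\pi,a_i)=\frac{\Lambda f_i(\pi,a_i)-f_i(\pi,1-a_i)}{\Lambda-1}\ge0.$$

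The function $c(\pi)\prod_if'_i(\pi,a'_i)$ is a linear combination of transcript distributions whose coefficients sum to one. Since it is nonnegative, it is itself a distribution. Finally, $\mathbb E[f'_i(\pi,a'_i)\mid a_i]=f_i(\pi,a_i)$. Sampling from this distribution therefore reproduces $\Pr[\pi\mid a]$. ∎

### C.2 Distances and negative cycles

*Proof of Theorem 3.* Let $g=\lfloor1/\varepsilon\rfloor$. A *switch* for a bit $a$ is a copy of $K_{2,2}$ with entries $0,1$ and exits $0,1$. The edge from entry $i$ to exit $j$ has weight $0$ if $j=i\oplus a$, and weight $g$ otherwise.

A *gadget* is a sequence of $q$ switches. Exit $i$ of each switch is joined to entry $i$ of the next by an edge of weight zero. The terminals of the gadget are the first entry $0$ and the last exit $0$. The zero-weight edges form two disjoint paths. The terminals lie on the same path exactly when the $q$ bits have even parity.

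Join $r=\lfloor n/(4q)\rfloor$ gadgets in series by zero-weight bridges between terminals, and let $s,t$ be the two outer terminals. The maximum degree is three. Drawing the switches of a gadget as concentric cycles shows that it is planar, and bridges preserve planarity.

Consider two priors, with independent gadgets in both. In the first, each gadget has a uniform string of even parity, so $d_w(s,t)=0$. In the second, each has a uniform string of odd parity, so $d_w(s,t)\ge rg$.

Lemma 6 applies with $\delta=4g$ and $\Lambda=e^8$. Put $\beta=(\Lambda-1)/(\Lambda+1)$. Under the two priors, the flipped bits of one gadget have probabilities
$$2^{-q}\big(1\pm\beta^q(-1)^{\sum_ia'_i}\big).$$
The transcripts are therefore at total variation distance at most $r\beta^q$. For $q=\lceil\ln(10n)/\ln(1/\beta)\rceil$ this is at most $1/10$, which rules out success probability $2/3$. Moreover $rg=\Omega(n/(\varepsilon\log n))$.

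For negative cycles, add the edge $\{s,t\}$ with weight $-rg$. The first prior then always has a cycle of weight $-rg$, and the second never has a negative cycle. ∎

### C.3 Bounded numbers of hops

*Proof of Theorem 4(a).* Set
$$r=\lfloor h/3\rfloor,\qquad W=\lfloor n/h\rfloor,\qquad g=\Big\lfloor\frac{\ln W}{10\varepsilon}\Big\rfloor,\qquad q=\lceil\ln n\rceil.$$
A *bundle* consists of $W$ internally disjoint three-edge routes between two nodes. The middle edge of route $i$ has weight $g(1-a_i)$, and the outer edges have weight zero. The bundle has length $g$ if all its bits are zero, and length zero otherwise.

Place $r$ bundles in series between $s$ and $t$. This uses $r(2W+1)+1\le n$ nodes, and every $s$–$t$ path has $3r\le h$ edges. Lemma 6 applies with $\delta=g$ and $\Lambda=W^{1/5}$.

**The priors.** Let $\eta=12q^2/W$, which is less than 1 for large $n$. No polynomial $f$ of degree at most $q$ is within $1/5$ of $\phi(\vartheta)=(1-\vartheta)^W$ throughout $[0,\eta]$. Indeed, Markov's inequality would give
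$$|f'|\le\frac{2q^2}\eta\cdot\frac65=\frac W5,$$
whereas $f(0)-f(1/W)\ge3/5-1/e>1/5$.

We use the standard duality of polynomial approximation [16, 17]. If the best degree-$q$ uniform approximation to a continuous function on a compact interval has error $a$, then two probability measures on that interval agree in their first $q$ moments and give the function expectations differing by $2a$. We obtain such measures $\nu_0,\nu_1$ on $[0,\eta]$ with
$$\int\phi\,d\nu_0-\int\phi\,d\nu_1\ge2/5.$$

Under prior $i\in\{0,1\}$, each bundle independently draws $\vartheta\sim\nu_i$ and then sets each of its bits to one independently with probability $\vartheta$. The expected values of $d_w(s,t)$ under the two priors differ by at least $2rg/5$.

**Indistinguishability.** Given $\vartheta$, the flipped bits of one bundle have density $\prod_{i=1}^W(1+\vartheta\zeta_i)$ with respect to their law at $\vartheta=0$. Under that law the $\zeta_i$ are independent, with mean zero and variance $\Lambda+\Lambda^{-1}-2\le\Lambda$.

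Expand the product and integrate over $\vartheta$. Terms of degree at most $q$ agree under the two priors, and distinct monomials are orthogonal. The squared $L^2$ distance between the two densities is thus at most
$$\sum_{j>q}\binom Wj(\eta^2\Lambda)^j\le\sum_{j>q}\frac{(144q^4W^{-4/5})^j}{j!}\le\frac1{q!}.$$
The last step holds for large $n$ because $W\ge\lfloor\ln^6n\rfloor$. Over all bundles, the total variation distance is at most $r/\sqrt{q!}=o(1)$.

Clip the algorithm's estimate to $[0,rg]$, which does not increase its error. Its expectations under the two priors then differ by $o(rg)$. Under one of the priors, its expected error is at least $(1/5-o(1))rg=\Omega(h\log(n/h)/\varepsilon)$. ∎

*Proof of Theorem 4(b).* An $\varepsilon$-LWDP algorithm is $2\varepsilon$-differentially private in the central model. It suffices to prove the bound for all such central algorithms.

Set $r=\lfloor h/4\rfloor$, $W=\lfloor2n/h\rfloor\ge2$ and $g=\lceil\ln W/(4\varepsilon)\rceil$. Place $r$ bundles in series, each with $W$ two-edge routes. This uses at most $n$ nodes, and every $s$–$t$ path has at most $h$ edges.

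Independently in each bundle, choose a uniform route and give it weight zero. Give every other route weight $g$, placed on its first edge.

Changing the chosen route of one bundle changes $w$ by $2g$. Output probabilities therefore change by a factor of at most $e^{4\varepsilon g}\le e^4W$. Given the output and the choices in the other bundles, any particular route is the chosen one with probability at most $e^4W/(e^4W+W-1)$.

The returned path thus misses the chosen route of each bundle with probability at least $1/(2e^4+1)$. The true distance is zero, so the expected error is $\Omega(rg)=\Omega(h\log(2n/h)/\varepsilon)$. ∎
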